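\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Sample Cost of Saving Communication\\ in Decentralized Nonconvex-PL Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized methods for stochastic minimax problems spend two resources: stochastic gradients, and communication rounds in which the primal model is exchanged. We determine the trade-off between them when the objective is nonconvex in the primal variable and satisfies the Polyak-Lojasiewicz (PL) condition in the dual variable, with condition number $\kappa$. For small $\epsilon$ and every $K\in[1,\sqrt\kappa]$, finding an $\epsilon$-stationary point in order $\kappa\epsilon^{-2}/K$ such rounds takes $\Theta(K\kappa^{3/2}\epsilon^{-3})$ stochastic gradients. No number of gradients brings the rounds below order $\sqrt\kappa\,\epsilon^{-2}$. The bounds match without logarithmic factors. The lower bound holds for arbitrary randomized protocols, even if every sample function is smooth and dual vectors are exchanged for free. Under strong concavity, our algorithm attains $\kappa^{3/2}\epsilon^{-3}$ gradients and $\sqrt\kappa\,\epsilon^{-2}$ rounds at the same time. Under the PL condition each is attainable alone, but no method attains both.
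\end{abstract}

\section{Introduction}
Robust and adversarial training lead to minimax problems whose data are often spread over many machines. We study $m$ clients on a connected graph who jointly solve
\begin{align}\label{eq:prob}
\min_{x\in\R^d}\max_{y\in\R^p}\ f(x,y)=\frac1m\sum_{i=1}^m f^i(x,y),\qquad f^i(x,y)=\E_{\xi\sim\mathcal D^i}[f^i(x,y;\xi)].
\end{align}
The function $f$ may be nonconvex in $x$ and nonconcave in $y$, but it satisfies the PL condition in $y$. The goal is a point with $\|\nabla F(x)\|\le\epsilon$, where $F(x)=\max_yf(x,y)$.

Huang and Chen \cite{HC} proposed the DM-GDA method for this problem and stated a gradient complexity of $O(\epsilon^{-3})$. The same order holds under strong concavity \cite{Xian,DREAM}, which suggests that the PL relaxation is free. However, DM-GDA exchanges primal vectors at every iteration. These are the expensive messages when $x$ is a large model and $y$ is small, for example a vector of group weights. We call a round that carries model-sized messages a \emph{primal round}, and ask how many stochastic gradients are needed if only $R$ primal rounds are allowed.

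Let $L$ be the smoothness constant, $\kappa$ the condition number, $\sigma^2$ the variance and $\Delta$ the initial gap. On a path, ring or grid of diameter $D$, for large $\kappa$ and small $\epsilon$, the answer is
\begin{align}\label{eq:main}
\Theta\Big(\frac{\kappa^{3/2}L\Delta\sigma}{\epsilon^3}\,\max\Big\{1,\ \frac{\kappa DL\Delta}{R\,\epsilon^2}\Big\}\Big)\qquad\text{whenever }R\ge \frac{C\sqrt\kappa\,DL\Delta}{\epsilon^2}.
\end{align}
Below a constant fraction of this threshold, no number of gradients suffices. Table~\ref{tab} compares the results with earlier work.

\begin{table}[t]
\centering\small
\caption{Dependence on $\kappa$ and $\epsilon$ of decentralized stochastic minimax methods, for small $\epsilon$. SC means strongly concave, and $K\in[1,\sqrt\kappa]$ is arbitrary. The DM-GDA bounds do not track $\kappa$.}\label{tab}
\begin{tabular}{c|c|c|c|c}
\hline
\textbf{Algorithm}&\textbf{Reference}&\textbf{Gradients}&\textbf{Primal rounds}&$f(x,\cdot)$\\\hline
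DM-HSGD&\cite{Xian}&$O(\kappa^3\epsilon^{-3})$&$O(\kappa^3\epsilon^{-3})$&SC\\
DREAM&\cite{DREAM}&$O(\kappa^3\epsilon^{-3})$&$\tilde O(\kappa^2\epsilon^{-2})$&SC\\
DM-GDA&\cite{HC}&$O(\epsilon^{-3})$&$O(\epsilon^{-3})$&PL\\\hline
DRM-GDA&Theorem \ref{th:up}&$O(K\kappa^{3/2}\epsilon^{-3})$&$O(\kappa\epsilon^{-2}/K)$&PL\\
DRM-GDA&Theorem \ref{th:sc}&$O(\kappa^{3/2}\epsilon^{-3})$&$O(\sqrt\kappa\,\epsilon^{-2})$&SC\\
Any protocol&Theorem \ref{th:low}&$\Omega(K\kappa^{3/2}\epsilon^{-3})$&if $O(\kappa\epsilon^{-2}/K)$&PL\\\hline
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item[(1)] We prove the lower bound in \eqref{eq:main} and the threshold on $R$. There is no linear-span or zero-respecting restriction. Clients may take local steps, reuse samples, and send messages of any size in primal rounds.
\item[(2)] We give a decentralized re-anchored momentum gradient descent ascent (DRM-GDA) method that attains \eqref{eq:main} for every $R$ in its range.
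\item[(3)] We show that the trade-off disappears under strong concavity. At the smallest possible order of primal rounds, PL problems need $\kappa^2\epsilon^{-3}$ gradients, while $\kappa^{3/2}\epsilon^{-3}$ suffice for strongly concave ones.
\end{itemize}
The optimality claim in \cite{HC} rests on the lower bound of \cite{Arj}, whose instances are only mean-square smooth. Our lower bound holds under the assumption made in \cite{HC}, that every sample function is smooth.

\section{Related Works}
This section reviews the closest results and the sources of our techniques.

\subsection{Stochastic and Decentralized Minimization}
Our gradient estimator combines the anchors of SVRG \cite{SVRG} with the recursion of STORM \cite{STORM}. The solver is an inexact accelerated proximal method in the spirit of Catalyst \cite{Cat}, and a coin replaces its inner loop as in \cite{KHR}. Devolder, Glineur and Nesterov \cite{DGN} showed that acceleration accumulates the errors of an inexact convex oracle. The same effect underlies our trade-off. In their setting the error level is imposed, whereas here we must prove what it costs to reduce it.

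For the lower bound, we use hidden random directions and soft projections as in \cite{CDHS}. We split a chain between distant clients as in \cite{AS,Sca}. Lower bounds for finite sums of individually smooth functions appear in \cite{PTJ}.

\subsection{Nonconvex Minimax Optimization}
With exact gradients on one machine, the complexity is $\tilde\Theta(\sqrt\kappa\,\epsilon^{-2})$ under strong concavity \cite{ZYGKH,LTZJ}. Under the PL condition, Yang et al.\ \cite{YOLH} obtained $O(\kappa\epsilon^{-2})$ by proximal regularization of $x$, which we also use. Pan and Li \cite{PanLi} proved that this is optimal for deterministic methods.

With variance reduction, Khan and Xu \cite{KX} obtain $O(\epsilon^{-3})$ under a PL-type condition. Zhang and Gao \cite{ZG} obtain $O(\kappa^{3/2}\epsilon^{-3})$ for stationarity of the primal-dual pair. Lower bounds for stochastic strongly concave problems under mean-square smoothness are given in \cite{ZWY,SX}. Decentralized methods include \cite{Xian,DREAM,HC}. The lower bounds just cited count a single resource, and to our knowledge no earlier result shows a trade-off between samples and communication for \eqref{eq:prob}.

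\section{Preliminaries}
\subsection{Notations}
Norms are Euclidean, $[n]=\{1,\dots,n\}$ and $r_+=\max\{r,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $C,c$ denote positive absolute constants that may change from line to line. We write
\[
\kappa=L/\mu\ge1,\qquad M=L\Delta/\epsilon^2,\qquad G(x,y)=F(x)-f(x,y).
\]

\subsection{Assumptions and Communication Model}
\begin{assumption}\label{as:1}
The graph is connected and undirected, with $m\ge2$ vertices and diameter $\bar D$.
\end{assumption}
\begin{assumption}\label{as:2}
Every sample function $f^i(\cdot,\cdot\,;\xi)$ is jointly $L$-smooth.
\end{assumption}
\begin{assumption}\label{as:3}
The gradient $\nabla f^i(x,y;\xi)$ has mean $\nabla f^i(x,y)$ and variance at most $\sigma^2$. All samples are independent.
\end{assumption}
\begin{assumption}\label{as:4}
The maximum defining $F(x)$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu G(x,y)$ for all $x,y$.
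\end{assumption}
\begin{assumption}\label{as:5}
$F(0)-\inf F\le\Delta$ and $G(0,0)\le\Delta$.
\end{assumption}
As in the proofs of \cite{HC}, the PL condition concerns the average $f$. Let $D\ge1$ be the largest distance between two sets of at least $m/4$ vertices each. On paths, rings, grids of fixed dimension, stars and complete graphs, $D$ and $\bar D$ have the same order.

\begin{definition}\label{def}
A protocol with budgets $(R,S,H)$ has a shared random seed and a public board. At each step, the seed and the board determine one of four actions.
\begin{itemize}
\item[(a)] A named client $i$ makes an \emph{oracle call}. It picks a point and one of its samples, new or old, and receives the value and gradient of that sample function.
\item[(b)] A named client writes one bit on the board.
\item[(c)] A \emph{primal round} takes place. Every client sends arbitrary messages to its neighbors.
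\item[(d)] A named client outputs $\hat x$, and the protocol stops.
\end{itemize}
Each client's choices are arbitrary measurable functions of what it has seen. Every execution has at most $R$ primal rounds, $S$ oracle calls and $H$ bits.
\end{definition}
The board models all messages that are short compared with the model. The budget $H$ may depend on every parameter except $d$. Thus dual vectors can be broadcast as often and as precisely as desired.

\subsection{Useful Lemmas}
\begin{lemma}[{\cite[Lemma A.5]{Nou}, in the form used in \cite{YOLH}}]\label{lem:F}
If $f$ is $L$-smooth and satisfies Assumption \ref{as:4}, then $F$ is $2\kappa L$-smooth.
\end{lemma}
For a center $x'$, put $\tilde f=f+L\|x-x'\|^2$ and $\tilde F=F+L\|x-x'\|^2$. Both are $L$-strongly convex in $x$, and $\tilde f$ is $3L$-smooth. Given an integer $\tau\in[1,\kappa]$, define
\begin{align*}
\cS(x')&=F(x')-\min\tilde F,\\
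\cE_{x'}(x,y)&=\tilde F(x)-\min\tilde F+G(x,y)+\tfrac1{\tau L}\|\nabla_x\tilde f(x,y)\|^2 .
\end{align*}
\begin{lemma}\label{lem:gap}
For all $x,x',y$,
\begin{align}
\cE_x(x,y)+\|\nabla_xf(x,y)\|^2/L&\le C\kappa\big(\cS(x)+G(x,y)\big),\label{eq:gap1}\\
\|\nabla F(x)\|^2/L&\le C\big(\kappa\,\cE_{x'}(x,y)+\cS(x')\big).\label{eq:gap2}
\end{align}
\end{lemma}
\begin{proof}
A nonnegative $L'$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2L'\phi$. By Lemma \ref{lem:F}, this applies to $\tilde F-\min\tilde F$ and to $G(\cdot,y)$ with $L'=4\kappa L$. Since $\nabla_xf=\nabla F-\nabla_xG$, we get \eqref{eq:gap1}. For \eqref{eq:gap2}, write $\nabla F(x)=\nabla\tilde F(x)-2L(x-x')$. Strong convexity gives $L\|x-x'\|^2\le4(\cE_{x'}(x,y)+\cS(x'))$.
\end{proof}

\section{Decentralized Nonconvex-PL Minimax Optimization}
This section presents DRM-GDA. All clients hold the same iterates and use the same coins. Each step averages one block of the local gradient estimates over a breadth-first spanning tree. A descent step therefore costs at most $2\bar D$ primal rounds, with one vector per message. An ascent step exchanges only dual vectors.

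Algorithm \ref{alg:1} reduces $\cE_{x'}$ by a constant factor. It takes $\tau$ ascent steps per descent step, and occasionally applies momentum to $x$. With absolute constants $c_0\le1/4$ and $C_0$, its parameters are
\[
\theta=\frac{c_0}{\sqrt\tau},\qquad\beta=1-\theta,\qquad\gamma=\frac{\theta^2}{3L},\qquad\pi=\frac{c_0\tau}\kappa,\qquad T_0=\Big\lceil\frac{C_0\kappa}{\sqrt\tau}\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{$\mathrm{Solve}_{x'}(x_0,y_0)$}\label{alg:1}
\begin{algorithmic}[1]
\STATE Set $v_0=a=x_0$.
\FOR{$t=0$ \textbf{to} $T_0-1$}
\STATE Set $x_{t+1}=v_t-\gamma g_t$, where $g_t$ estimates $\nabla_x\tilde f(x_t,y_t)$.
\STATE Toss a fresh coin that shows heads with probability $\pi$.
\STATE Heads: set $v_{t+1}=x_{t+1}+\beta(x_{t+1}-a)$, then $a=x_{t+1}$ and $y_{t+1}=y_t$.
\STATE Tails: set $v_{t+1}=v_t$. Obtain $y_{t+1}$ from $y_t$ by $\tau$ estimated gradient ascent steps on $\tilde f(x_{t+1},\cdot)$ with step size $1/(3L)$.
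\ENDFOR
\STATE \textbf{Output:} $(x_{t+1},y_t)$ for a uniformly random $t\in\{0,\dots,T_0-1\}$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:2} groups proximal steps into stages. Stage $s$ has an anchor $\bar z_s=(\bar x_s,\bar y_s)$, at which the gradient is tracked accurately. We write $\nabla f^i(z;B)$ for an average over $B$ fresh samples. Two such terms in one formula use the same samples.

\begin{algorithm}[ht]
\caption{DRM-GDA}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\tau,n,J,\alpha,B_0,\dots,B_3$. Set $P=\lceil\kappa\rceil$, $\bar z_0=0$ and $u^i_0=\nabla f^i(\bar z_0;B_0)$.
\FOR{$s=0$ \textbf{to} $n-1$}
\STATE In this stage, estimate $\nabla f(z)$ by $\frac1m\sum_i[u^i_s+\nabla f^i(z;B_2)-\nabla f^i(\bar z_s;B_2)]$.
\STATE Set $(x_{sP},y_{sP})=\bar z_s$.
\STATE For $r=sP,\dots,sP+P-1$, obtain $(x_{r+1},y_{r+1})$ from $(x_r,y_r)$ by applying $\mathrm{Solve}_{x_r}$. Apply it $J$ times in succession if $r=sP$, and once otherwise.
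\STATE Set $\bar x_{s+1}=x_{sP+P}$. Obtain $\bar y_{s+1}$ by $JP$ estimated ascent steps on $f(\bar x_{s+1},\cdot)$ with step size $1/L$, \emph{starting from $\bar y_s$}.
\STATE Set $u^i_{s+1}=\nabla f^i(\bar z_{s+1};B_1)+(1-\alpha)\big(u^i_s-\nabla f^i(\bar z_s;B_1)\big)$.
\ENDFOR
\STATE Draw $r$ uniformly from $\{0,\dots,nP-1\}$. Starting from $(x_r,y_r)$, apply $\mathrm{Solve}_{x_r}$ $2J$ times with the estimates $\frac1m\sum_i\nabla f^i(z;B_3)$.
\STATE \textbf{Output:} the resulting primal point $\hat x$.
\end{algorithmic}
\end{algorithm}

Line 6 is the re-anchoring step. Under the PL condition the maximizer need not be unique, and the dual iterate can drift along the set of maximizers. Tracking gradients along this drift would waste samples. We therefore discard the dual iterate and recompute it from the previous anchor.

\section{Convergence Analysis}
We state the upper bounds and then the matching lower bound. The proofs are in the Appendix.

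\subsection{Upper Bounds}
For any part of a run, let $Z$ be the sum of the squared errors of the gradient estimates used. Let $\Sigma$ be the sum of the squared lengths of all descent and ascent steps.

\begin{lemma}\label{lem:core}
Let $\tilde f$ be any $3L$-smooth function that is $L$-strongly convex in $x$ and $\mu$-PL in $y$, and let $\cE$ be its potential, defined as above. For arbitrary square-integrable estimates, the output $(x^+,y^+)$ of Algorithm \ref{alg:1} satisfies
\[
\E\,\cE(x^+,y^+)\le\tfrac1{160}\big(\cE(x_0,y_0)+\E Z/L\big),\qquad L\,\E\Sigma\le C\big(\cE(x_0,y_0)+\E Z/L\big).
\]
\end{lemma}

\begin{lemma}\label{lem:outer}
Let $J=\lceil C\log(2\kappa)\rceil$ with $C$ large enough. Let $Z,\Sigma$ refer to the $n$ stages of Algorithm \ref{alg:2}, and put $\Delta'=\Delta+\E Z/L$. Then
\[
\E\sum_{r<nP}\big(\cS(x_r)+G(x_r,y_r)\big)\le C\Delta',\qquad L\,\E\Sigma\le C\kappa\Delta',\qquad L\,\E\sum_{s<n}\|\bar z_{s+1}-\bar z_s\|^2\le C\kappa^2\Delta' .
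\]
\end{lemma}

\begin{theorem}\label{th:up}
Suppose Assumptions \ref{as:1}--\ref{as:5} hold, $M\ge\kappa$ and $\sigma\ge\kappa^{3/2}\epsilon$. For every integer $\tau\in[1,\kappa]$, DRM-GDA with the parameters in \eqref{eq:par} satisfies $\E\|\nabla F(\hat x)\|^2\le\epsilon^2/4$. Its numbers of primal rounds and oracle calls are
\[
R\le\frac{C\kappa\bar DM}{\sqrt\tau},\qquad S\le C\sqrt\tau\,\frac{\kappa^{3/2}L\Delta\sigma}{\epsilon^3}+C\,\frac{(\kappa^8+m\kappa^2)L\Delta+\kappa^5\sigma^2}{\epsilon^2}.
\]
\end{theorem}

\begin{theorem}\label{th:sc}
If in addition $f(x,\cdot)$ is $\mu$-strongly concave, then with smaller batches the factor $\sqrt\tau$ can be removed from the bound on $S$. In particular, $O(\sqrt\kappa\bar DM)$ primal rounds and $O(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ calls suffice together for small $\epsilon$.
\end{theorem}

\begin{remark}
DRM-GDA fits Definition \ref{def}. Clients round their dual vectors to a fine grid and write the entries modulo a large integer. Rounding adds an arbitrarily small error. By Lemmas \ref{lem:core} and \ref{lem:outer}, the averages have second moments bounded independently of $d$. They are therefore all decoded correctly with arbitrarily high probability, for some $H$ independent of $d$. By Markov's inequality the protocol succeeds with probability above $1/2$.
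\end{remark}

\subsection{Lower Bound}
\begin{theorem}\label{th:low}
Fix any graph satisfying Assumption \ref{as:1}. Let $\kappa\ge C$, $M\ge C$ and $\sigma\ge C\sqrt\kappa\,\epsilon$. For all $R,S$ there is $p_*$, and for every $H$ there is $d_*$, such that the following holds for $p\ge p_*$ and $d\ge d_*$. If a protocol with budgets $(R,S,H)$ achieves $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $1/2$ on every problem satisfying Assumptions \ref{as:2}--\ref{as:5}, then
\[
R\ge c\sqrt\kappa\,DM\qquad\text{and}\qquad S\ge c\,\frac{\kappa^{3/2}L\Delta\sigma}{\epsilon^3}\max\Big\{1,\frac{\kappa DM}R\Big\}.
\]
Both $p_*$ and $d_*/(H+1)$ are bounded by polynomials in $\kappa$, $M$ and $\log(S+2)$.
\end{theorem}

\begin{remark}
Take $\tau=\lceil(C\kappa\bar DM/R)^2\rceil$ in Theorem \ref{th:up}, and let $\epsilon$ be so small that the $\epsilon^{-3}$ term dominates. Together with Theorem \ref{th:low}, this proves \eqref{eq:main} on every family of graphs with $\bar D=O(D)$.
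\end{remark}

\begin{remark}
The hard instance is a sequence of about $M$ blocks, and each block can be passed in two ways. One way follows a chain of about $\kappa/K$ hidden directions, each of which must cross the network. The other opens a lock. This requires a secret vector that contributes only $\epsilon/\sqrt{\kappa K}$ to the dual gradient, so learning it takes about $\kappa K\sigma^2/\epsilon^2$ samples. The secret changes every $\sigma/(\sqrt\kappa\,\epsilon)$ blocks, which is slow enough to keep every sample function smooth. While the lock is closed, the weak pull toward the secret is what keeps the PL inequality true.
\end{remark}

\section{Conclusion}
We determined the high-accuracy sample complexity of decentralized nonconvex-PL minimax optimization as a function of the primal communication budget. Between the two extremes, halving the primal rounds doubles the samples, up to constants. Strongly concave problems do not pay this price. Three questions remain open: the sharp bounds at moderate accuracy, the bounds in small dimension, and the right graph parameter when $D\ll\bar D$.

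\appendix
\section{Appendix}
Section \ref{app:up} proves the upper bounds. Sections \ref{app:block}--\ref{app:end} prove the lower bound and use their own auxiliary notation.

\subsection{Convergence Analysis of DRM-GDA}\label{app:up}
If $\phi$ is $1$-smooth and $y^+=y+\nabla\phi(y)+\zeta$, then smoothness gives
\begin{align}\label{eq:asc}
\tfrac12\|\nabla\phi(y)\|^2-\tfrac12\|\zeta\|^2\le\phi(y^+)-\phi(y)\le\tfrac52\big(\|\nabla\phi(y)\|^2+\|\zeta\|^2\big).
\end{align}
All expectations below are finite, because there are finitely many steps and the gradients are Lipschitz.

\begin{proof}[Proof of Lemma \ref{lem:core}]
Drop the tildes, write $T=T_0$ and $\cE=\cE(x_0,y_0)$, and scale so that $3L=1$. Then $\gamma=\theta^2$ and $\gamma\tau=c_0^2$. Add a virtual step $x_{T+1}=v_T-\gamma g_T$ with $g_T$ exact. Until $c_0$ is fixed, the constants $C$ do not depend on it. Put
\[
X=\sum_{t\le T}\|x_{t+1}-x_t\|^2,\qquad G_t=G(x_{t+1},y_t),\qquad\varepsilon_t=\tfrac32\|\nabla_xf(x_{t+1},y_t)-g_t\|^2.
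\]
Then $\sum_t\varepsilon_t\le3(X+Z)$. Strong convexity and Young's inequality give, for all $x$,
\begin{align}\label{eq:model}
F(x)\ge f(x,y_t)\ge f(x_{t+1},y_t)+\ip{g_t}{x-x_{t+1}}-\varepsilon_t .
\end{align}

\emph{Ascent steps.} Let $Y_t$ be the sum of $\|\nabla_yf\|^2+\|\zeta\|^2$ over the ascent steps of iteration $t$, where $\zeta$ is the error. Put $Y=\sum_tY_t$ and $A_t=f(x_{t+1},y_{t+1})-f(x_{t+1},y_t)$. By \eqref{eq:asc}, $\sum_tA_t\ge Y/2-Z$. Also $\|y_{t+1}-y_t\|^2\le2\tau Y_t$, so
\begin{align}\label{eq:dg}
\sum_{t<T}\|g_{t+1}-g_t\|^2\le3X+6\tau Y+6Z .
\end{align}
On tails, one of the $\tau$ steps starts at a point with $\|\nabla_yf\|^2\le Y_t/\tau$. The PL inequality at that point and \eqref{eq:asc} give $G_t\le4(\kappa/\tau)Y_t$.

Let $t_1<\dots<t_N$ be the times of heads. Put $\delta_k=G_{t_k}+\varepsilon_{t_k}$ and $E=\sum_k\delta_k$. Each $G_t$ is determined before coin $t$, so its expected contribution on heads is $\pi/(1-\pi)$ times that on tails. Hence
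\begin{align}\label{eq:E}
\E E\le8c_0\E Y+3\E(X+Z).
\end{align}

\emph{Momentum steps.} Put $a_0=x_0$, $a_k=x_{t_k+1}$, $q_k=g_{t_k}$, $d_0=0$ and $d_k=a_k-a_{k-1}$. Then $\beta d_{k-1}=d_k+\gamma q_k$. Squaring and summing gives
\[
W:=-\sum_k\ip{q_k}{d_k}=\frac{1-\beta^2}{2\gamma}\sum_k\|d_k\|^2+\frac{\beta^2}{2\gamma}\|d_N\|^2+\frac\gamma2\sum_k\|q_k\|^2 .
\]
So $\sum\|d_k\|^2\le2\theta W$ and $\gamma\sum\|q_k\|^2\le2W$. Summing \eqref{eq:model} with $t=t_k$ and $x=a_{k-1}$ yields
\begin{align}\label{eq:W}
F(a_N)+W\le F(x_0)+E,\qquad\text{and hence}\qquad W\le\cE+E .
\end{align}
The point $v_t$ moves only on heads, by $\beta d_k-\gamma q_k$. Thus $\sum_t\|v_{t+1}-v_t\|^2\le5\theta W$. We have $x_1-x_0=-\gamma g_0$ and, for $t\ge1$,
\begin{align}\label{eq:dx}
x_{t+1}-x_t=v_t-v_{t-1}-\gamma(g_t-g_{t-1}).
\end{align}
With \eqref{eq:dg} and $\gamma\|g_0\|^2\le C(\cE+Z)$, this gives
\begin{align}\label{eq:X}
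X\le C(\cE+Z)+Cc_0(W+Y).
\end{align}

\emph{Total ascent.} Let $U_t=f(x_{t+1},y_t)+\frac\gamma2\|g_t\|^2$, and let $\zeta_t$ be the error of $g_t$. Strong convexity at $x_t$ and \eqref{eq:dx} give
\[
U_t-U_{t-1}\ge A_{t-1}+\ip{g_t}{v_t-v_{t-1}}-\tfrac\gamma2\|g_t-g_{t-1}\|^2-\tfrac32\|\zeta_t\|^2 .
\]
Likewise $U_0\ge f(x_0,y_0)-\frac\gamma2\|g_0\|^2-\frac32\|\zeta_0\|^2$. Since $x_{T+1}=a_N+\beta d_N-\gamma g_T$, inequalities \eqref{eq:model} and \eqref{eq:W} give
\[
U_T\le F(a_N)+\beta\ip{g_T}{d_N}-\tfrac\gamma2\|g_T\|^2+\varepsilon_T\le F(a_N)+W+\varepsilon_T\le F(x_0)+E+\varepsilon_T .
\]
On heads $y$ does not move, so $\sum_k\|g_{t_k+1}-q_k\|^2\le3X+6Z$. Therefore
\[
-\sum_t\ip{g_t}{v_t-v_{t-1}}=\beta W+\gamma\sum_k\|q_k\|^2-\sum_k\ip{g_{t_k+1}-q_k}{\beta d_k-\gamma q_k}\le C(W+X+Z).
\]
Sum the inequalities for $U_t$ and use \eqref{eq:dg}. We obtain $Y/2\le C(\cE+E+W+X+Z)+3c_0^2Y$. Together with \eqref{eq:E}, \eqref{eq:W} and \eqref{eq:X}, this gives
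\[
\E(W+Y)\le C(\cE+\E Z)+Cc_0\E(W+Y).
\]
Fix $c_0$ small. Then $\E(W+X+Y+E)\le C(\cE+\E Z)$. Since $\Sigma\le X+2Y$, the second claim follows.

\emph{Output.} Let $x^*$ minimize $F$, and put $z_k=a_k+(\beta/\theta)d_k$. Then $z_k=z_{k-1}-\theta q_k$, and \eqref{eq:model} gives
\[
\|x^*-z_k\|^2-\|x^*-z_{k-1}\|^2\le2\theta\ip{q_k}{x^*-z_k}\le2\theta\big(F(x^*)-F(a_k)+\delta_k\big)-2\beta\ip{q_k}{d_k}.
\]
So $\theta\sum_k(F(a_k)-F(x^*))\le3\cE+E+W$. The other two terms of $\cE(a_k,y_{t_k})$ sum to at most $C(W+E)$. The pair $(x_{t+1},y_t)$ is determined before coin $t$, and therefore
\[
\E\,\cE(x^+,y^+)=\frac1{\pi T}\,\E\sum_k\cE(a_k,y_{t_k})\le\frac{C(\cE+\E Z)}{\pi\theta T}.
\]
As $\pi\theta T\ge c_0^2C_0$, a large $C_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:outer}]
Scale so that $L=1$. We use Lemma \ref{lem:core} only with the weaker factor $1/40$. Let $\cE_r$ and $\cE_r^+$ be the values of $\cE_{x_r}$ before and after proximal step $r$, and let $Z_r$ be the error sum of that step. Put $\bar G_s=G(\bar z_s)$. By definition,
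\begin{align}\label{eq:desc}
\cS(x_r)+\|x_{r+1}-x_r\|^2\le F(x_r)-F(x_{r+1})+\cE_r^+ .
\end{align}
If $r=sP$, then \eqref{eq:gap1} and the $J$ repetitions give $\E\cE_r^+\le\frac1{40}\E(\cS(x_r)+\bar G_s)+\E Z_r$. For the other $r$, we have $\E\cE^+_r\le\frac1{40}\E\cE_r+\E Z_r$ and
\[
\cE_r\le\cS(x_r)+2\cE_{r-1}^++8\|x_r-x_{r-1}\|^2.
\]
Let $U$ be the expected sum of the left side of \eqref{eq:desc}. Put $U^+=\E\sum_r\cE_r^+$ and $\bar G=\E\sum_{s\le n}\bar G_s$. We have shown that $U\le\Delta+U^+$ and $U^+\le\frac1{40}(8U+2U^++\bar G)+\E Z$. Hence $U+U^+\le C(\Delta'+\bar G)$.

Re-anchoring starts from the gap $G'_s=G(\bar x_{s+1},\bar y_s)$. Smoothness gives
\[
G'_s\le F(\bar x_{s+1})-F(\bar x_s)+\bar G_s+\tfrac12\|\nabla_xf(\bar z_s)\|^2+\|\bar x_{s+1}-\bar x_s\|^2 .
\]
Also $\E\sum_s\|\bar x_{s+1}-\bar x_s\|^2\le PU$. With \eqref{eq:gap1} and \eqref{eq:desc}, we get $\E\sum_sG'_s\le C\kappa(\Delta'+\bar G)$.

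Let $Z'_s$ be the error sum in line 6. By \eqref{eq:asc} and the PL inequality, the gap after $iP$ of these steps is at most $e^{-i}G'_s+Z'_s$. Thus
\[
\bar G\le\Delta+Ce^{-J}\kappa(\Delta'+\bar G)+\E Z,
\]
and the choice of $J$ gives $\bar G\le C\Delta'$. The first claim follows, because $G(x_r,y_r)$ either equals some $\bar G_s$ or is at most $\cE_{r-1}^+$.

By \eqref{eq:asc}, the squared step lengths in line 6 sum to at most $C(G'_s+Z'_s)$. Since $\E\sum_r\cE_r\le C\kappa\Delta'$, Lemma \ref{lem:core} gives the second claim.

Finally, within the $i$-th group of $P$ steps the squared lengths sum to at most $C(e^{-i}G'_s+Z'_s)$. Cauchy--Schwarz in each group gives $\|\bar y_{s+1}-\bar y_s\|^2\le CP(G'_s+J^2Z'_s)$. As $J^2\le C\kappa$, the third claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
Take $J$ from Lemma \ref{lem:outer}. Choose a large constant $C_1$ and then a much larger $C_2$. Let $n=\lceil C_1M/\kappa\rceil$ and $\alpha=\kappa^{3/2}\epsilon/\sigma$, and take the least positive integers with
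\begin{align}\label{eq:par}
mB_0\ge C_2\frac{\kappa\sqrt\tau\sigma^2}{\epsilon^2},\quad mB_1\ge C_2\frac{\kappa^{5/2}\sqrt\tau\sigma}\epsilon,\quad mB_2\ge C_2\kappa^5\tau,\quad mB_3\ge C_2\frac{\kappa^3\sigma^2}{\epsilon^2}.
\end{align}
Scale so that $L=1$. A stage has at most $Q=C\kappa^2\sqrt\tau$ steps, and $nQ\le CC_1\kappa\sqrt\tau M$. Each query point of stage $s$ is $\bar z_s$ plus a subset of that stage's steps. Its squared distance from $\bar z_s$ is thus at most $Q$ times that stage's part of $\Sigma$. With $\bar\zeta_s=\frac1m\sum_iu_s^i-\nabla f(\bar z_s)$, we get
\begin{align}\label{eq:Z}
\E Z\le Q\sum_{s<n}\E\|\bar\zeta_s\|^2+\frac{Q^2}{mB_2}\E\Sigma .
\end{align}
The fresh noise in line 7 has conditional mean zero, so
\[
\E\|\bar\zeta_{s+1}\|^2\le(1-\alpha)\E\|\bar\zeta_s\|^2+\frac{2\alpha^2\sigma^2+2\E\|\bar z_{s+1}-\bar z_s\|^2}{mB_1}.
\]
Unrolling this recursion and applying Lemma \ref{lem:outer} gives
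\[
\E Z\le\frac{nQ\sigma^2}{mB_0}+\frac{2\alpha nQ\sigma^2}{mB_1}+\Big(\frac{CQ\kappa^2}{\alpha mB_1}+\frac{CQ^2\kappa}{mB_2}\Big)\Delta'\le\frac{CC_1}{C_2}(\Delta+\E Z).
\]
Hence $\E Z\le\Delta$, and the random index $r$ satisfies $\E(\cS(x_r)+G(x_r,y_r))\le C\epsilon^2/C_1$.

Line 9 has at most $C\kappa^2$ steps, so its expected error sum is at most $C\epsilon^2/(C_2\kappa)$. By \eqref{eq:gap1} and Lemma \ref{lem:core}, it ends with $\E\,\cE_{x_r}\le C\epsilon^2/(C_1\kappa)$. Now \eqref{eq:gap2} gives $\E\|\nabla F(\hat x)\|^2\le\epsilon^2/4$.

There are at most $(n(P+J)+2J)T_0=O(\kappa M/\sqrt\tau)$ descent steps. The number of calls is $O(mB_0+nmB_1+nQmB_2+\kappa^2mB_3)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sc}]
Let $L=1$. For any vector $\zeta$, the tilted function $\tilde f+\ip\zeta{(x,y)}$ is still strongly concave in $y$, so Lemma \ref{lem:core} applies to it. Let $\cE^\zeta(x,y)\ge0$ be its potential. By strong monotonicity, its best response to $x$ and its saddle point are $\kappa$-Lipschitz in $\zeta$. By Danskin's theorem, $\zeta\mapsto\cE^\zeta(x,y)$ is then $C\kappa$-smooth. Since it is nonnegative,
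\[
\cE^\zeta\le2\cE^0+C\kappa\|\zeta\|^2,\qquad\cE^0\le2\cE^\zeta+C\kappa\|\zeta\|^2 .
\]
In stage $s$, apply Lemma \ref{lem:core} with the tilt $\bar\zeta_s$. The only errors relative to the tilted function are those from the batches of size $B_2$. Let $Z'$ be their squared sum in one call of Solve. The lemma then holds for $\cE^0$ with the factor $1/40$ and with $Z'+C\kappa\|\bar\zeta_s\|^2$ in place of $Z$.

Lemma \ref{lem:outer} therefore holds with this modified error sum. A stage has at most $P+J$ calls of Solve and $JP$ further steps. So the first $Q$ in \eqref{eq:Z} becomes $C\kappa^2$, and $\sqrt\tau$ can be dropped from $B_0$ and $B_1$.
\end{proof}

\subsection{One Block of the Hard Instance}\label{app:block}
Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Let $\Upsilon$ be the $C^1$ function that vanishes on $[-1,1]$ and has $\Upsilon''(u)=\mathbf 1_{1<|u|<2}$. For a large constant $C$, the function
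\[
\Xi(z,u)=zu-z\chi(z)\,u\chi(u)+C\Upsilon(u)
\]
is convex in $u$. It is $O(1)$-smooth and vanishes on $[-1,1]^2$. For a constant $C_\Xi$, it satisfies
\begin{align}\label{eq:Xi}
|\partial_u\Xi-z|\le C_\Xi,\quad|\partial_z\Xi-u|\le C_\Xi,\quad\Xi\ge zu-4,\quad\Xi(z,0)=0\le\Xi(0,u).
\end{align}

The parameters are an integer $N\ge2$, a number $K\ge K_0$, and $b=C_bNK$. We fix the large constant $K_0$ first, and then $C_b$. In this subsection, $C$ and $O(1)$ do not depend on $C_b$.

For $e\in\R$, $z,u\in\R^N$ and a \emph{lock} $\Lambda\in[0,1]$, put
\begin{gather*}
e_j=e-\varpi j,\qquad\varsigma_j=\sqrt{1+(e_j)_+^2/64},\qquad\eta=\tfrac b{b+1},\qquad h_j=\eta(u_j+e_j-2)_+,\\
\Gamma_j=\tfrac\eta2(u_j+e_j-2)_+^2\,\chi(z_{j-1}/\varsigma_j)\,\chi(z_j/\varsigma_j)\,\chi(u_j/\varsigma_j)\qquad(2\le j\le N).
\end{gather*}
For an \emph{activation} $s\in[0,10K]$ and a constant $C_A$ chosen below, define
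\[
Q(e)=\frac{C_AN}2e_+^2+\sum_{j=1}^N\frac\eta2(u_j+e_j-2)_+^2-\Lambda\sum_{j=2}^N\Gamma_j,\qquad g(s,z,u,\Lambda)=\min_{e\le s}\{Q(e)-be\}.
\]
We use three variants, one for each part of Theorem \ref{th:low}.
\begin{itemize}
\item[(I)] $\varpi=0$.
\item[(II)] $\varpi=0$ and $K\le2K_0$. The factor $\chi(z_{j-1}/\varsigma_j)$ is omitted.
\item[(III)] $\varpi=12+C_\Xi$ and $\varpi N\le K/2$. All locks in the instance equal $1$.
\end{itemize}

\begin{lemma}\label{lem:g}
The function $g$ is $C$-smooth in $(\sqrt Ns,z,u,K\sqrt N\Lambda)$. Its derivatives in $z,u,\Lambda$ are those of $Q$ at any minimizer $e$. At such a minimizer $\sum_jh_j\le2b$, and
\[
-b\le\partial_sg\le0,\qquad|\partial_{z_j}g|+|\partial_{u_j}g|\le Cb,\qquad-CNK^2\le\partial_\Lambda g\le0 .
\]
If $s=0$, then $g$ depends only on $u$.
\end{lemma}
\begin{proof}
If $\Gamma_j>0$, then $0<e_j\le8\varsigma_j$, and the arguments of its cutoffs lie in $(-2,2)$. This proves the last claim. The cutoffs have first derivatives $O(1/\varsigma_j)$ and second derivatives $O(1/\varsigma_j^2)$. Hence $\Gamma_j\le C\varsigma_j^2$, $\|\nabla\Gamma_j\|\le C\varsigma_j$, and $\Gamma_j$ is $C$-smooth.

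Work on the set $e,s<11K$, $|\Lambda|<2$. The Hessian form of $\Lambda\sum\Gamma_j$ vanishes for $e<0$. Elsewhere its absolute value is almost everywhere at most
\[
C_A\big(N\,de^2+\|dz\|^2+\|du\|^2+NK^2d\Lambda^2\big),
\]
and this defines the constant $C_A$. So $Q+\frac{C_A}2(\|z\|^2+\|u\|^2+NK^2\Lambda^2)$ is jointly convex. Partial minimization shows that $g$ plus the same quadratic is convex.

On the other hand, $g$ is the infimum over $\delta\ge0$ of the functions $Q(s-\delta)-b(s-\delta)$, which are $C$-smooth in the scaled variables. Thus $g$ is both semiconvex and semiconcave with constant $C$, so it is $C$-smooth. Its gradient is that of any of these functions that touches it from above.

In particular $\partial_sg=Q'(e)-b$, which is nonpositive by optimality. Also $Q'\ge0$, since $Q$ is convex in $e$ and vanishes for very negative $e$. Finally, $Q'(e)\le b$ gives $\sum h_j\le b+CNK\le2b$. The other bounds follow from $\varsigma_j\le2K$.
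\end{proof}

Define
\[
\psi=g(s,z,u,\Lambda)-\sum_j\big[\tfrac12u_j^2+\Xi(z_j,u_j)\big],\qquad\Phi(s,z)=\max_u\psi\big|_{\Lambda=0}.
\]
Then $\psi\le\Phi$. For $\Lambda=0$, the function $\psi$ is an infimum of $\frac1{b+1}$-strongly concave functions of $u$. So it has a unique maximizer, and Danskin's theorem applies to $\Phi$.

Fix a minimizer $e$ in the definition of $g$. Call $j$ \emph{gated} if $\Lambda\Gamma_j>0$. If $j$ is not gated, then the nonnegative term $\Lambda\Gamma_j$ has zero derivative in $u$. The index $1$ is never gated.

\begin{lemma}\label{lem:blockPL}
If no index is gated, then $\Phi-\psi\le b\|\nabla_u\psi\|^2$. Otherwise, the largest $\varsigma_j$ over gated indices, denoted $\varsigma$, satisfies
\[
\varsigma\le C(1+\|\nabla_u\psi\|),\qquad\text{and}\qquad\Phi-\psi\le Cb(1+\|\nabla_u\psi\|^2).
\]
In variant (III), a gated index forces $\|\nabla_u\psi\|\ge1$.
\end{lemma}
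\begin{proof}
Let $\phi(e,z,u)=\frac\eta2(u+e-2)_+^2-\frac12u^2-\Xi(z,u)$, and let $\bar\phi=\max_u\phi$. The latter is nondecreasing in $e$. For every $\delta\ge0$,
\begin{align}\label{eq:weak}
\Phi\le\tfrac{C_AN}2e_+^2-be+b\delta+\sum_j\bar\phi(e_j-\delta,z_j).
\end{align}
If $j$ is not gated, strong concavity gives $\bar\phi(e_j,z_j)\le\phi(e_j,z_j,u_j)+b(\partial_{u_j}\psi)^2$. Taking $\delta=0$ proves the first claim.

Otherwise take $\delta=10\varsigma$. For gated $j$ we have $e_j-\delta\le z_j$, so \eqref{eq:Xi} gives $\bar\phi(e_j-\delta,z_j)\le z_j^2/2+4\le C\varsigma^2$. The terms of $\psi$ with this index add up to at least $-C\varsigma^2$. By \eqref{eq:weak},
\[
\Phi-\psi\le10b\varsigma+CN\varsigma^2+b\|\nabla_u\psi\|^2 .
\]
It remains to bound $\varsigma$. In variant (II), $\varsigma\le4K_0$. In the other variants, let $i+1$ be the first gated index. Then $\varsigma=\varsigma_{i+1}$, $|z_i|\le2\varsigma$ and $e_i\ge8(\varsigma-1)+\varpi$. The index $i$ is not gated, and $h_i-u_i\ge e_i-2-h_i/b\ge e_i-4$. Hence
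\[
\partial_{u_i}\psi=h_i-u_i-\partial_u\Xi(z_i,u_i)\ge6\varsigma+\varpi-12-C_\Xi .
\]
This proves the remaining claims.
\end{proof}

\begin{lemma}\label{lem:force}
We have $-b\le\partial_s\Phi\le0$, $\partial_{z_j}\Phi=z_j+O(b)$, $\Phi\ge-10bK$ and $\Phi(s,0)\le0$. If $s\ge5K$ and $z_N<3K$, there is a set $I\subset[N]$ with $z_j\le5K$ on $I$ and $\sum_{j\in I}\partial_{z_j}\Phi\le-b/2$.
\end{lemma}
\begin{proof}
The two bounds on the value follow by testing $u=0$ and $e=0$, respectively. The bound on $\partial_s\Phi$ comes from Lemma \ref{lem:g}. At the maximizer, $u_j=h_j-z_j+O(1)$. Substituting this into the definition of $h_j$ gives
\[
h_j=b\,(e_j-z_j+O(1))_+,\qquad\partial_{z_j}\Phi=-\partial_z\Xi(z_j,u_j)=z_j-h_j+O(1).
\]
Suppose $s\ge5K$ and $z_N<3K$. Since $h_N\le2b$, we get $e\le z_N+\varpi N+O(1)<4K$. So $e<s$, and optimality gives $\sum h_j=b-C_ANe_+$. Take $I=\{j:h_j>0\}$. On $I$ we have $z_j\le e+O(1)\le5K$. The sum of the derivatives is at most $-b+(4C_A+6)NK\le-b/2$.
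\end{proof}

\subsection{The Hard Instance}
We use the soft projection $\Pi_\varrho(X)=\varrho\frac X{\|X\|}\int_0^{\|X\|/\varrho}\chi$. It is the identity on the ball of radius $\varrho$, and $\|\Pi_\varrho(X)\|\le\min\{\|X\|,2\varrho\}$. It is $1$-Lipschitz, and its Jacobian is $C/\varrho$-Lipschitz.

Take an integer $T\ge1$. Put $\Omega=b\sqrt K$ and take $W\ge16\Omega$. Let $\varrho=C_\varrho b^2T$, where $C_\varrho$ is a large constant chosen last. The primal variable is $(x_0,X)$ and the dual variable is $(w,v,Y)$, with
\[
x_0,w\in\R,\qquad X\in(\R^{d_0})^{TN},\qquad Y\in(\R^{p_0})^{TN},\qquad v\in(\R^{p_0})^{T+4}.
\]

\emph{Hidden coordinates.} For $k\in[T]$ and $j\in[N]$, draw independent uniform unit vectors $\mathbf a_{kj}$ and $\mathbf b_{kj}$ in factor $(k,j)$ of $X$ and $Y$, respectively. Put
\[
x_{kj}=\ip{\mathbf a_{kj}}{\Pi_\varrho(X)},\quad u_{kj}=\ip{\mathbf b_{kj}}{\Pi_{8\varrho}(Y)},\quad z_{kj}=x_{kj}\ (j<N),\quad z_{kN}=\frac{x_{kN}}{\sqrt N}.
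\]

\emph{The clock.} Let $t=x_0/(K\sqrt N)$ and $\Psi(r)=1-\chi(r_+)$. For $k\in[T]$, put $q_k=\Psi(z_{kN}/K)$ and $\hat q_k=\Psi(z_{kN}/K-1)$. Set both to $1$ for $k\le0$ and to $0$ for $k>T$. With a large constant $C_V$, define
\[
s_k=5K\chi\Big(\frac{t-k}3\Big)(q_{k-1}+q_{k+1}),\qquad V=C_VbK\int_{-2}^t\sum_{k\in\mathbb Z}(1-2\hat q_k)\chi(t'-k)\,dt' .
\]
Near any point, all but at most $13$ of the $s_k$ vanish identically.

\emph{The secrets.} For $l$ modulo $T+4$, draw $\vartheta_l$ independently and uniformly from $\{\pm p_0^{-1/2}\}^{p_0}$ in factor $l$ of $v$. Define the unit vector
\[
\vartheta(w)=\sum_{l\in\mathbb Z}\chi(w/W-l)\,\vartheta_l\Big/\Big(\sum_{l\in\mathbb Z}\chi(w/W-l)^2\Big)^{1/2}.
\]
At most four terms are nonzero. Let $l(k)$ be an integer nearest to $\Omega k/W$, and put
\[
f_S=\ip{\vartheta(w)}{\Pi_W(v)}-\frac{(w-\Omega t)^2+\|v\|^2+b^2}{2b},\qquad\Lambda_k=\chi\Big(\frac8b\ip{\vartheta_{l(k)}}{\Pi_{2b}(v)}\Big).
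\]
In variant (III), set $\Lambda_k=1$ instead. The objective is $f=f_A+f_B$, where
\[
f_A=\tfrac12\|X\|^2-\tfrac12\|Y\|^2+V+f_S+\sum_{k=1}^Tg(s_k,z_k,u_k,\Lambda_k),\qquad f_B=-\sum_{k,j}\Xi(z_{kj},u_{kj}).
\]

\emph{Clients and samples.} Choose vertex sets $A,B$ at distance $D$, each of size at least $m/4$. Clients in $A$ hold $\frac m{|A|}f_A$, clients in $B$ hold $\frac m{|B|}f_B$, and the others hold $0$. A sample consists of vectors $\hat\vartheta_l\in\{\pm Wp_0^{-1/2}\}^{p_0}$ with independent entries and means $\vartheta_l$. The sample function replaces $\vartheta_l$ by $\hat\vartheta_l$ in $f_S$, and nowhere else. It is unbiased because $f_S$ is affine in the secrets.

\begin{lemma}\label{lem:inst}
In each variant, and for every choice of directions and secrets, the following hold.
\begin{itemize}
\item[(a)] Every sample function is $C$-smooth, and the variance is at most $CW^2$.
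\item[(b)] $f$ is $(c/b)$-PL in the dual variable, and $F=\frac12\|X\|^2+V+\sum_k\Phi(s_k,z_k)$.
\item[(c)] $F(0)-\inf F$ and $G(0,0)$ are at most $CbKT$.
\item[(d)] If $|x_{TN}|<1$, then $\|\nabla F\|\ge b/(6\sqrt N)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The sampled version of $\vartheta(w)$ has norm $W$, and its first two derivatives are $O(1)$ and $O(1/W)$. So the first term of $f_S$ has gradient $O(W)$ and is $C$-smooth. The second term is $C$-smooth because $\Omega^2/(bK^2N)=C_b$.

Treat the $x_{kj}$ and $u_{kj}$ as free variables for the moment. Then $V$ is $C$-smooth because $bK/(K^2N)=C_b$. The maps $\sqrt Ns_k$ and $K\sqrt N\Lambda_k$ are $C$-Lipschitz. The Hessians of $s_k$ and $\Lambda_k$ are $O(1/(KN))$ and $O(1/b^2)$. Lemma \ref{lem:g} and the chain rule show that each block is $C$-smooth. Locally, all but $13$ blocks depend only on their own $u_k$, so the sum is $C$-smooth. So is $f_B$. On the range of the soft projections, the gradients in the hidden coordinates are $O(\varrho)$. Composing with the projections therefore preserves $C$-smoothness.

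(b) For now let $F$ denote the claimed formula, and let $\cN$ be the norm of the dual gradient of $f$. Put $r=|w-\Omega t|+\|v-b\vartheta(w)\|$. We first show that
\begin{align}\label{eq:fS}
0\le-f_S\le Cr^2/b,\qquad\|\nabla_{w,v}f_S\|\ge cr/b ,
\end{align}
with constants independent of $C_b$. If $\|v\|\le W$, then $-2bf_S=(w-\Omega t)^2+\|v-b\vartheta(w)\|^2$. If $\|v\|>W$, then $-2bf_S-(w-\Omega t)^2$ lies between $(\|v\|-b)^2$ and $(\|v\|+b)^2$, and $\|\nabla_vf_S\|\ge\|v\|/b-1$. In both cases $|\partial_wf_S+(w-\Omega t)/b|\le C\|\nabla_vf_S\|$, since $\|\vartheta'\|\le C/W$. This proves \eqref{eq:fS}.

As $\|u\|\le\|Y\|$, we have $f\le F$. Also $f\to-\infty$ as the dual variable grows, so it has a maximizer. It suffices to prove $F-f\le Cb\cN^2$.

Suppose $\|Y\|\le8\varrho$. Let $Y^\perp$ be the part of $Y$ orthogonal to all $\mathbf b_{kj}$. Then
\[
F-f=\sum_k(\Phi_k-\psi_k)+\tfrac12\|Y^\perp\|^2-f_S,\qquad\cN^2=\sum_k\|\nabla_u\psi_k\|^2+\|Y^\perp\|^2+\|\nabla_{w,v}f\|^2 .
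\]
A block with no gated index contributes nothing to $\nabla_vf$. Indeed, either $\partial_\Lambda g=0$, or $\Lambda_k=0$ and hence $\nabla\Lambda_k=0$. If no block has a gated index, the claim follows from Lemma \ref{lem:blockPL} and \eqref{eq:fS}.

Otherwise, each block with a gated index has $s_k>0$, so there are at most $13$ of them. Each contributes at most $CN\varsigma^2/b\le C\varsigma/C_b$ to $\nabla_vf$. Hence, with $C$ independent of $C_b$,
\begin{align}\label{eq:lock}
\|\nabla_{w,v}f_S\|\le\cN+\frac C{C_b}(1+\cN).
\end{align}
By Lemma \ref{lem:blockPL}, $F-f\le Cb(1+\cN^2)$. So we only need $\cN\ge c$. In variant (III), this is part of that lemma. In the other variants, suppose $r\le b/4$ and $s_k>0$. Then $|t-k|<6$, so $|w/W-l(k)|<1$. Thus $\ip{\vartheta_{l(k)}}v\ge b/2-b/4$ and $\|v\|\le2b$, which gives $\Lambda_k=0$. A gated index therefore forces $r>b/4$. For large $C_b$, \eqref{eq:fS} and \eqref{eq:lock} now give $\cN\ge c$.

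Suppose finally that $\|Y\|>8\varrho$. The function $\sum_kg+f_B$ is $3\varrho$-Lipschitz in $u$, so $\cN\ge\|Y\|/2$. The locks change its value by $O(NK^2)$, and its gradient in $v$ has norm at most $\varrho$. Comparing with $u=0$ gives $F-f\le C\|Y\|^2-f_S$. Also $\|\nabla_{w,v}f_S\|\le2\cN$. The claim follows from \eqref{eq:fS}.

(c) The function $V$ decreases in $t$ for $t\le-1$ and increases for $t\ge T+2$. It vanishes at $t=-2$, and $|\partial_tV|\le CbK$. With Lemma \ref{lem:force}, this gives $\inf F\ge-CbKT$ and $F(0)\le CbK$. Also $f(0,0)\ge-CbKT$, since $g\ge-10bK$.

(d) The derivative of $V+\sum_k\Phi_k$ in $z_{kj}$ is $z_{kj}+O(b)$. If $\|X\|\ge\varrho$, the derivative of $F$ along $X/\|X\|$ is therefore at least $\varrho-Cb\sqrt{NT}\ge b$.

So suppose $\|X\|<\varrho$ and $\|\nabla F\|<b/(6\sqrt N)$. We claim that $s_k\ge5K$ implies $\hat q_k=1$. If not, then $z_{kN}<3K$. Increase $z_{kj}$ at unit speed for all $j$ in the set $I$ of Lemma \ref{lem:force}. This direction has norm at most $\sqrt{2N}$. The changes of $q_k$ and $\hat q_k$ do not increase $F$, and $\frac12\|X\|^2$ increases at rate at most $10NK$. So $F$ decreases at rate at least $b/4$, a contradiction.

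Note that $\hat q_k>0$ implies $q_k=1$. Hence, for $k\le T$ with $|t-k|\le3$, a neighbor with $\hat q_{k\pm1}>0$ forces $\hat q_k=1$. But $\hat q_k=0$ for all $k\ge T$. It follows that on $\{k:|t-k|\le3\}$ the $\hat q_k$ are all $0$ or all $1$. Thus $|\partial_tV|\ge C_VbK$.

The blocks contribute at most $CbK$ to $|\partial_tF|$, with $C$ independent of $C_V$. For large $C_V$ we get $|\partial_{x_0}F|\ge b/\sqrt N$, again a contradiction.
\end{proof}

\subsection{What a Protocol Can Learn}
Treat the output as one more query. A query \emph{hits} a hidden coordinate if that coordinate has absolute value at least $1$. It \emph{hits} secret $l$ if $|\ip{\vartheta_l}{\Pi_{2b}(v)}|\ge b/8$. It \emph{touches} secret $l$ if $|w/W-l'|<2$ for some $l'\equiv l$ modulo $T+4$. A query \emph{triggers} hidden coordinates as follows.
\begin{itemize}
\item At a client in $B$, it triggers $x_{kj}$ if it hits $u_{kj}$. It triggers $u_{kj}$ if it hits $x_{kj}$.
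\item At a client in $A$, it triggers $u_{kj}$ if both of the following hold:
\begin{itemize}
\item[(i)] $k=1$, or it hits $x_{k-1,N}$ or $x_{k+1,N}$;
\item[(ii)] $j=1$, or it hits $x_{kj}$, $x_{k,j-1}$ or secret $l(k)$.
\end{itemize}
In (ii), variant (II) omits $x_{k,j-1}$, and variant (III) omits the secret.
\end{itemize}
There are no other triggers. Suppose a query neither hits nor triggers a hidden coordinate. Then its answer is unchanged when the direction of that coordinate is replaced by zero. For $f_B$, this holds because $\Xi$ vanishes on $[-1,1]^2$. The function $f_A$ is constant in $x_{kj}$ on $(-1,1)$. It is also constant in $u_{kj}$ on $(-1,1)$ if (i) fails, because then $s_k=0$. The same holds if (ii) fails, because then the two terms of $Q$ with index $j$ cancel.

A client becomes \emph{informed} about $x_{kj}$ after it triggers $x_{kj}$. It also becomes informed after a primal round at whose start one of its neighbors was informed.

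\begin{lemma}\label{lem:info}
Let $p_0\ge C\varrho^2\log((S+2)TN)$ and $d_0\ge C\varrho^2\big(H+\log((S+2)TN)\big)$. With probability at least $3/4$, all of the following hold.
\begin{itemize}
\item[(a)] Every hit of $u_{kj}$ comes strictly after a trigger of $u_{kj}$.
\item[(b)] Every hit of $x_{kj}$ is made by a client already informed about it.
\item[(c)] Every secret that is hit has been touched by at least $cW^2$ oracle calls.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a vector of norm at most $16\varrho$. Its inner product with a uniform unit vector in $\R^n$ has absolute value at least $1$ with probability at most $2e^{-cn/\varrho^2}$. We treat one direction or secret at a time, condition on all unrelated randomness, and finish with a union bound.

(a) Run the protocol with $\mathbf b_{kj}$ replaced by zero. This run is independent of $\mathbf b_{kj}$. None of its queries hits the true $u_{kj}$, except with probability $2(S+1)e^{-cp_0/\varrho^2}$. On this event, the true run makes the same queries up to and including the first trigger.

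(b) For each of the $2^H$ possible bit strings, run the protocol with $\mathbf a_{kj}$ replaced by zero, forcing the board to follow that string. These runs are independent of $\mathbf a_{kj}$. None of their queries hits the true $x_{kj}$, except with probability $2^{H+1}(S+1)e^{-cd_0/\varrho^2}$.

On this event, compare the true run with a forced run that has the same board. They have the same schedule. By induction over the steps, every uninformed client has the same view in both. Indeed, its next query is the same, so it is not a hit. Unless the query is a trigger, its answer is the same. In a primal round, the client stays uninformed only if all its neighbors were uninformed, and then their messages are the same.

(c) Fix $l$ and put $n=\lfloor2^{-16}W^2\rfloor$. Generate the component $\hat\vartheta_l$ of a sample when that sample is first used in a call touching $l$. Run the protocol with the locks that depend on $\vartheta_l$ set to $1$. Until the answer to the $(n+1)$-st touching call, its queries depend on $\vartheta_l$ only through $n$ independent copies of $\hat\vartheta_l$.

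Given these copies, the entries of $\vartheta_l$ are independent. Let $\bar\vartheta$ be its conditional mean. If $\omega$ is the sum of the $n$ observed signs of one entry, the true sign has conditional mean $\tanh(\omega\operatorname{artanh}(1/W))$. The expected square of this mean is at most
\[
4W^{-2}(n+n^2/W^2)\le2^{-13}.
\]
By Hoeffding's inequality, $\|\bar\vartheta\|\le1/64$ except with probability $e^{-cp_0}$. For each query, the vector $\Pi_{2b}(v)/(4b)$ has norm at most $1$. By Hoeffding's inequality again, its inner product with $\vartheta_l-\bar\vartheta$ has absolute value below $1/64$, except with probability $2e^{-cp_0}$. So none of these queries hits the secret, and the true run makes the same queries.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose the event of Lemma \ref{lem:info} holds and the output hits $x_{TN}$. Then, in variants (I), (II) and (III) respectively,
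\[
T\le\frac R{(N-1)D}+\frac{CS}{\Omega W},\qquad T\le\frac{CS}{\Omega W},\qquad T\le\frac R{(N-1)D}.
\]
\end{lemma}
\begin{proof}
Let $t_{kj}$ be the time of the first trigger of $u_{kj}$. A hit of $x_{kj}$ follows a trigger of $x_{kj}$. That trigger is a hit of $u_{kj}$ by a client in $B$, so it comes after $t_{kj}$. In particular, the query at time $t_{kj}$ does not hit $x_{kj}$, and it is made in $A$.

Consider the earliest trigger of any $u_{k'j}$ with $k'>k$. By (i) it must hit $x_{kN}$, so it comes after $t_{kN}$. The output hits $x_{TN}$. Hence all $t_{kN}$ are finite, and every trigger in block $k+1$ comes after $t_{kN}$.

Call block $k$ \emph{locked} if secret $l(k)$ is never hit. In variant (III), call all blocks locked. In a locked block, the query at time $t_{kj}$ with $j\ge2$ must hit $x_{k,j-1}$, by (ii). Its client lies in $A$ and is informed about $x_{k,j-1}$. That coordinate is triggered only in $B$, and only after $t_{k,j-1}$. So at least $D$ primal rounds separate $t_{k,j-1}$ from $t_{kj}$.

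Each locked block therefore uses $(N-1)D$ primal rounds of its own. In variant (II), condition (ii) shows that no block is locked.

Each call touches at most four secrets, so at most $CS/W^2$ secrets are hit. Each secret serves at most $2W/\Omega$ blocks. Thus at most $CS/(\Omega W)$ blocks are not locked.
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}\label{app:end}
Let $C_L$ be the smoothness constant in Lemma \ref{lem:inst}. Put $\lambda=12\epsilon\sqrt N/b$ and $\ell=C_L\lambda/L$. Replace every sample function $\phi$ by $\lambda\ell\,\phi(\cdot/\ell)$. This multiplies gradients by $\lambda$ and makes every sample function $L$-smooth. The PL constant is at least $cL/b$, and the variance is at most $C\lambda^2W^2$. Both initial gaps are at most $C\epsilon^2T/L$.

Assumptions \ref{as:2}--\ref{as:5} therefore hold if we choose, with small enough constants,
\[
b=c\kappa,\qquad T=\lfloor cM\rfloor,\qquad K=\frac b{C_bN},\qquad W=c\,\frac\sigma\epsilon\sqrt{bK}.
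\]
Here $N$ is any integer from $2$ to $N_{\max}=\lfloor b/(C_bK_0)\rfloor$. The hypothesis $\sigma\ge C\sqrt\kappa\,\epsilon$ ensures $W\ge16\Omega$. Moreover,
\begin{align}\label{eq:final}
T\Omega W\ge c\,\frac{\kappa^{5/2}M\sigma}{N\epsilon}.
\end{align}
Choose $p_0,d_0$ as in Lemma \ref{lem:info}, and pad with unused coordinates to reach $p$ and $d$. Only $d_0$ depends on $H$.

By Lemma \ref{lem:inst}(d), an $\epsilon$-stationary output must hit $x_{TN}$. The protocol succeeds with probability at least $1/2$ on the random instance. With positive probability, it therefore succeeds while the event of Lemma \ref{lem:info} holds. So the inequalities of Lemma \ref{lem:count} are true for its budgets.

In variant (III), take $N=\lfloor c\sqrt b\rfloor$, so that $\varpi N\le K/2$. This gives $R\ge(N-1)DT\ge c\sqrt\kappa\,DM$.

In variant (II), take $N=N_{\max}$. By \eqref{eq:final}, $S\ge c\kappa^{3/2}M\sigma/\epsilon$.

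Finally, put $N=\lceil2R/(DT)\rceil+1$. Since $R\ge DT$, we have $N\le4R/(DT)$. If $N>N_{\max}$, then $\kappa DM/R\le C$, and the previous bound already proves the theorem. Otherwise variant (I) gives $T/2\le CS/(\Omega W)$, and \eqref{eq:final} yields
\[
S\ge c\,\frac{\kappa^{3/2}M\sigma}\epsilon\cdot\frac{\kappa DM}R .
\]
Since $M\sigma/\epsilon=L\Delta\sigma/\epsilon^3$, the proof is complete. \qed

\end{document}
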